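\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\HH}{\mathcal H}
\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\OO}{\mathcal O}
\newcommand{\EE}{\mathsf E}
\newcommand{\ii}{\mathrm i}
\newcommand{\ee}{\mathrm e}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}

\title{Critical relaxation of compositions of averaged operators}
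\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The relaxed iterates of a composition of at least two averaged operators are shown to converge at the excluded endpoint of the classical relaxation interval, and beyond it if the excess is square summable. The rate at the endpoint and the admissible excess are determined sharply. The exact convergence region of the relaxed forward-backward algorithm follows.
\end{abstract}

\section{Introduction}

Let $T_1,\ldots,T_m$ be averaged operators on a real Hilbert space, with constants $\alpha_1,\ldots,\alpha_m$ in $]0,1[$, and set
\begin{equation}\label{e:const}
\kappa_j=\frac{\alpha_j}{1-\alpha_j},\qquad
\kappa=\sum_{j=1}^m\kappa_j,\qquad
\rho=1+\frac1\kappa,\qquad
c=\frac{\kappa^3-\sum_{j=1}^m\kappa_j^3}{12\kappa^4}.
\end{equation}
The composition $T=T_m\cdots T_1$ is $1/\rho$-averaged \cite{CY,OY}, and this composition rule is tight \cite{HRY}. The analysis of the iteration
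\begin{equation}\label{e:km}
x_{n+1}=x_n+\lambda_n(Tx_n-x_n)
\end{equation}
in \cite{CY}, like that of its variable metric version by Glaudin \cite{Gl}, rests on the summability of $\lambda_n(\rho-\lambda_n)\|Tx_n-x_n\|^2$. This says nothing at the critical value $\lambda_n\equiv\rho$. For $m=1$ nothing can be said, since $\Id+\rho(T-\Id)$ may be $-\Id$. We ask whether a genuine composition must also stay below $\rho$. It need not, and for $m\geq2$ and $\Fix T\neq\varnothing$ the picture is as follows.
\begin{itemize}
\item At $\lambda_n\equiv\rho$, \eqref{e:km} converges weakly. The worst residual from a point at unit distance from $\Fix T$ is asymptotic to $(2\ee\rho cn)^{-1/4}$.
\item If $\lambda_n$ decreases to $\rho$, convergence holds for all compositions if and only if $\sum_n(\lambda_n-\rho)^2<+\infty$. It holds for all linear ones if and only if $\lambda_n-\rho=O(n^{-1/2})$.
\item The forward-backward algorithm for $0\in Ax+Bx$, with step size $\gamma$ and relaxation $\lambda$, converges on all solvable problems with $A$ maximally monotone and $B$ $\beta$-cocoercive if and only if $\lambda\leq2-\gamma/(2\beta)$ and $(\gamma,\lambda)\neq(2\beta,1)$.
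\end{itemize}

Section~\ref{s:2} collects the tools. Section~\ref{s:3} adds an optimal quartic term to the composition rule. Section~\ref{s:4} derives from it the convergence theorem, in the inexact variable metric setting of \cite{Gl}, and the rate. Section~\ref{s:5} proves the two characterizations, and Section~\ref{s:6} treats forward-backward splitting.

\section{Notation and background}\label{s:2}

Our terminology is that of \cite{BC}. The space $\HH$ is a real Hilbert space with scalar product $\scal{\cdot}{\cdot}$, $d_S$ is the distance to a set $S$, and $t_+=\max\{t,0\}$. For $\alpha>0$, $\mathcal P_\alpha(\HH)$ is the set of bounded self-adjoint operators $U\succcurlyeq\alpha\Id$, and $(\HH,U)$ is $\HH$ with the scalar product $\scal{U\cdot}{\cdot}$. Given $\alpha\in\left]0,1\right[$, an operator $T\colon\HH\to\HH$ is $\alpha$-averaged if $T=(1-\alpha)\Id+\alpha N$ with $N$ nonexpansive. Equivalently, for all $x$ and $y$,
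\begin{equation}\label{e:av}
\|x-y\|^2-\|Tx-Ty\|^2\geq\frac{1-\alpha}{\alpha}\|(x-Tx)-(y-Ty)\|^2,
\end{equation}
and equality holds when $N$ is an isometry. We call $(U_n)_{n\in\NN}$ \emph{admissible} if it is a bounded sequence in some $\mathcal P_\alpha(\HH)$ and $(1+\eta_n)U_{n+1}\succcurlyeq U_n$ for some $(\eta_n)_{n\in\NN}\in\ell^1_+(\NN)$. The norms $\|\cdot\|_n$ of $(\HH,U_n^{-1})$ are then uniformly equivalent to $\|\cdot\|$, and $\|\cdot\|_{n+1}\leq\sqrt{1+\eta_n}\,\|\cdot\|_n$.

\begin{lemma}[{\cite[Section~3]{CV13}}]\label{l:fejer}
Let $(U_n)_{n\in\NN}$ be admissible, let $S\subset\HH$ be nonempty and closed, and let $(\nu_n)_{n\in\NN}$ and $(\varepsilon_n)_{n\in\NN}$ be in $\ell^1_+(\NN)$. Suppose that $\|x_{n+1}-z\|_{n+1}\leq(1+\nu_n)\|x_n-z\|_n+\varepsilon_n$ for all $z\in S$ and $n\in\NN$. Then $(x_n)_{n\in\NN}$ is bounded. It converges weakly to a point of $S$ if and only if its weak sequential cluster points lie in $S$, and strongly to a point of $S$ if and only if $\varliminf d_S(x_n)=0$.
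\end{lemma}

\begin{lemma}[{\cite[Lemma~5.31]{BC}}]\label{l:seq}
If nonnegative sequences satisfy $a_{n+1}\leq(1+\nu_n)a_n-b_n+\varepsilon_n$, with $(\nu_n)$ and $(\varepsilon_n)$ summable, then $(a_n)$ converges and $(b_n)$ is summable.
\end{lemma}

\begin{lemma}[Kirszbraun--Valentine \cite{Va}]\label{l:kv}
A nonexpansive map from a subset of $\HH$ to $\HH$ has a nonexpansive extension to $\HH$.
\end{lemma}

\begin{lemma}[\cite{CP}]\label{l:cp}
Let $D$ be a bounded linear operator on a complex Hilbert space and let $P$ be a polynomial. Then $\|P(D)\|$ is at most $1+\sqrt2$ times the supremum of $|P|$ on the numerical range of $D$.
\end{lemma}

\section{A quartic inequality for compositions}\label{s:3}

From now on $m\geq2$. A \emph{composition} is an operator $T=T_m\cdots T_1$ in which each $T_j$ is $\alpha_j$-averaged. Note that $c>0$ in \eqref{e:const}.

\begin{theorem}\label{t:1}
Let $T$ be a composition, let $x\neq y$ be in $\HH$, and set $u=x-y$ and $d=(x-Tx)-(y-Ty)$. Then
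\begin{equation}\label{e:quartic}
2\scal{u}{d}\geq\rho\|d\|^2+c\,\frac{\|d\|^4}{\|u\|^2}.
\end{equation}
\end{theorem}

\begin{proof}
We may assume that $d\neq0$ and, after rescaling, that $\|u\|=1$. Set $v=d/\kappa$, $p=\|v\|^2$, $V=c\kappa^4$, and $\Delta=2\scal{u}{d}-\rho\|d\|^2$. We must show that $\Delta\geq Vp^2$. For $0\leq j\leq m$, set
\[
u_j=T_j\cdots T_1x-T_j\cdots T_1y,\quad
\tau_j=\sum_{i\leq j}\kappa_i,\quad
y_j=u_j-v,\quad z_j=u-(1+\tau_j)v,\quad b_j=\|y_j-z_j\|.
\]
We compare the polygonal path $(y_j)$ with its chord $(z_j)$; thus $b_0=b_m=0$. For $1\leq j\leq m$, \eqref{e:av} gives
\begin{equation}\label{e:Dj}
D_j:=\|y_{j-1}\|^2-\|y_j\|^2+\kappa_jp
\geq\frac{\|u_{j-1}-u_j-\kappa_jv\|^2}{\kappa_j}
\geq\frac{(b_{j-1}-b_j)^2}{\kappa_j}.
\end{equation}
Since $2\scal{u}{v}=\Delta/\kappa+(1+\kappa)p$, we have
\begin{equation}\label{e:zj}
\|z_j\|^2=1-(1+\tau_j)\big(\Delta/\kappa+(\kappa-\tau_j)p\big).
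\end{equation}
Hence $\sum_jD_j=\|z_0\|^2-\|z_m\|^2+\kappa p=\Delta$, so that $\Delta\geq0$, and
$\|y_j\|^2=1-\rho\Delta+\sum_{i>j}D_i-(\kappa-\tau_j)p$. Both $\|y_j\|^2$ and $\|z_j\|^2$ are therefore at most $1-(\kappa-\tau_j)p$. Let $r_j$ be the square root of this number. Then
\[
w_j:=\|y_j\|^2-\|z_j\|^2\leq2r_jb_j\quad\text{and}\quad w_0=w_m=0.
\]
The numbers $t_j=(\tau_{j-1}+\tau_j-\kappa)/2$ are the midpoints of consecutive intervals of lengths $\kappa_j$ that partition $[-\kappa/2,\kappa/2]$. Thus $\sum_j\kappa_jt_j=0$ and $\sum_j\kappa_jt_j^2=V$. By \eqref{e:Dj} and \eqref{e:zj}, $w_{j-1}-w_j=D_j-\kappa_j\Delta/\kappa+2p\kappa_jt_j$. Multiplying by $t_j$ and summing by parts, we get
\begin{equation}\label{e:parts}
2pV+\sum_{j=1}^mt_jD_j=\sum_{j=1}^{m-1}(t_{j+1}-t_j)w_j
\leq2\sum_{j=1}^{m-1}(t_{j+1}-t_j)r_jb_j.
\end{equation}
Since $t_j\geq\tau_j-\kappa$, the number $a_j=\sqrt{1+pt_j}$ is well defined and $a_j\geq r_j$. For $j<m$ we also have $a_{j+1}>a_j$ and $t_j+t_{j+1}\geq\tau_j-\kappa$, whence
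\[
\frac{a_{j+1}t_{j+1}-a_jt_j}{t_{j+1}-t_j}
=\frac{a_j^2+a_{j+1}^2-1+a_ja_{j+1}}{a_j+a_{j+1}}
\geq\frac{r_j^2+a_ja_{j+1}}{a_j+a_{j+1}}\geq r_j.
\]
We insert this in \eqref{e:parts}, sum by parts again, and use \eqref{e:Dj}:
\[
2pV+\sum_{j=1}^mt_jD_j\leq2\sum_{j=1}^ma_jt_j(b_{j-1}-b_j)
\leq\sum_{j=1}^m\Big(p\kappa_jt_j^2+\frac{a_j^2D_j}{p}\Big)
=pV+\frac{\Delta}{p}+\sum_{j=1}^mt_jD_j.
\]
Thus $Vp^2\leq\Delta$.
\end{proof}

The next example shows that $c$ cannot be increased.

\begin{example}\label{ex:1}
Let $\HH=\CC$ and $\vartheta\in\RR$, and let $T_j$ be multiplication by $Z_j=1-\alpha_j+\alpha_j\ee^{\ii(1+\kappa_j)\vartheta}$. Set $Z=Z_m\cdots Z_1$, $d=1-Z$, and $\Delta=2\re d-\rho|d|^2$. With $u=1$, the first inequality in \eqref{e:Dj} is an equality, and
\[
(u_{j-1}-u_j)/\kappa_j=-\ii\vartheta+\big(t_j+(1+\kappa)/2\big)\vartheta^2+O(\vartheta^3).
\]
The mean of these numbers with weights $\kappa_j/\kappa$ is $v$. Hence $d=-\ii\kappa\vartheta+O(\vartheta^2)$ and $\Delta=\sum_jD_j=V\vartheta^4+O(\vartheta^5)$. We record that
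\begin{equation}\label{e:plane}
\Delta\sim c|d|^4\quad(\vartheta\to0)
\qquad\text{and}\qquad
|1-\lambda d|^2=1+\lambda\big((\lambda-\rho)|d|^2-\Delta\big)\quad(\lambda\in\RR).
\end{equation}
\end{example}

\begin{remark}
Without its last term, \eqref{e:quartic} is the rule of \cite{CY,OY}. The closest earlier result is due to Huang, Ryu, and Yin \cite{HRY}. For $m=2$ they compute the scaled relative graph of the class of compositions, in order to prove that $1/\rho$ is tight. Their Section~3.2 shows that this set meets the circle associated with $1/\rho$-averagedness only at $1$, and fourth order contact is visible in their formula. They draw no consequence for critically relaxed iterations.
\end{remark}

\section{Main convergence result}\label{s:4}

To cover long forward steps as well, we work with a slightly weaker inequality.

\begin{definition}\label{d:type}
Let $\rho\geq0$ and $c>0$. An operator $T\colon\HH\to\HH$ is \emph{of type $(\rho,c)$} if, for all $x\neq y$ and with $u$ and $d$ as in Theorem~\ref{t:1},
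\[
2\scal{u}{d}\geq\rho\|d\|^2+\frac{c\|d\|^4}{\|u\|^2+2\|d\|^2}.
\]
\end{definition}

\begin{lemma}\label{l:step}
In Definition~\ref{d:type}, let $\lambda>0$ and set $s=\|d\|^2/\|u\|^2$, $f(s)=s^2/(1+2s)$, $\bar s=\max\{1,36/c^2\}$, and $\theta=c/(2+4\bar s)$. Then $s\leq\bar s$ and
\begin{equation}\label{e:step}
\frac{\|u-\lambda d\|^2}{\|u\|^2}
\leq1+\lambda(\lambda-\rho)s-\lambda cf(s)
\leq1+\frac{\lambda(\lambda-\rho)_+^2}{4\theta}-\theta\lambda s^2.
\end{equation}
\end{lemma}

\begin{proof}
If $s\geq1$, then $2\sqrt s\geq cf(s)\geq cs/3$. Thus $s\leq\bar s$ and $cf(s)\geq2\theta s^2$. Now expand $\|u-\lambda d\|^2$ and use $(\lambda-\rho)s\leq\theta s^2+(\lambda-\rho)_+^2/(4\theta)$.
\end{proof}

\begin{theorem}\label{t:2}
Let $(U_n)_{n\in\NN}$ be admissible, let $c>0$, and let $x_0\in\HH$. For every $n\in\NN$, let $F_n$ be of type $(\rho_n,c)$ on $(\HH,U_n^{-1})$, let $\lambda_n>0$, let $e_n\in\HH$, and set
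\[
x_{n+1}=x_n+\lambda_n(F_nx_n+e_n-x_n).
\]
Suppose that $S=\bigcap_n\Fix F_n\neq\varnothing$, that $\sum_n\lambda_n\|e_n\|<+\infty$, and that
\begin{equation}\label{e:cond}
\sum_{n\in\NN}\lambda_n(\lambda_n-\rho_n)_+^2<+\infty.
\end{equation}
Then:
\begin{enumerate}
\item $(x_n)_{n\in\NN}$ is bounded and $\sum_n\lambda_n\|F_nx_n-x_n\|^4<+\infty$.
\item Weak convergence to a point of $S$ holds if and only if all weak sequential cluster points lie in $S$.
\item Strong convergence to a point of $S$ holds if and only if $\varliminf d_S(x_n)=0$.
\item If $F_n\equiv T$, $U_n\equiv\Id$, and $\sum_n\lambda_n=+\infty$, then $(x_n)_{n\in\NN}$ converges weakly to a fixed point of $T$.
\end{enumerate}
\end{theorem}

\begin{proof}
Set $R_n=\Id+\lambda_n(F_n-\Id)$ and $\nu_n=\lambda_n(\lambda_n-\rho_n)_+^2/(4\theta)$. By Lemma~\ref{l:step}, $R_n$ is $\sqrt{1+\nu_n}$-Lipschitz for $\|\cdot\|_n$. In particular, $S$ is closed. For $z\in S$,
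\begin{equation}\label{e:qf}
\|x_{n+1}-z\|_{n+1}\leq\sqrt{1+\eta_n}\,\big(\|R_nx_n-R_nz\|_n+\lambda_n\|e_n\|_n\big).
\end{equation}
Lemma~\ref{l:fejer} gives boundedness, (ii), and (iii).

(i): Fix $z\in S$ and $M>\sup_n\|x_n-z\|_n$. Squaring \eqref{e:qf} and using \eqref{e:step}, we find a summable sequence $(\varepsilon_n)$ such that
\[
\|x_{n+1}-z\|_{n+1}^2\leq\|x_n-z\|_n^2-\theta M^{-2}\lambda_n\|F_nx_n-x_n\|_n^4+\varepsilon_n.
\]
We conclude with Lemma~\ref{l:seq}.

(iv): Set $D=\Id-T$, which is monotone and $\sqrt{\bar s}$-Lipschitz. Since $\lambda_nD(R_nx_n)=R_nx_n-R_n(R_nx_n)$, we have
$\|Dx_{n+1}\|\leq\sqrt{1+\nu_n}\,\|Dx_n\|+\sqrt{\bar s}\,\lambda_n\|e_n\|$.
By Lemma~\ref{l:seq}, $(\|Dx_n\|)$ converges, and the limit is $0$ by (i). As $D$ is maximally monotone, weak sequential cluster points of $(x_n)$ are zeros of $D$, and (ii) applies.
\end{proof}

\begin{remark}
By Theorem~\ref{t:1}, this covers the algorithm of \cite[Theorem~1]{Gl} whenever $m\geq2$ and the constants of the factors stay in a compact subset of $]0,1[$. As in that paper, errors on individual factors are absorbed in $e_n$ by nonexpansiveness. The requirement $\lambda_n<\rho_n$ is replaced by \eqref{e:cond}.

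No weaker condition will do. Fix $(\alpha_j)$, set $\delta_n=(\lambda_n-\rho)_+$, and take for $F_n$ the operator of Example~\ref{ex:1} with $\vartheta^2=\varepsilon\min\{1,\delta_n\}$, with $U_n=\Id$ and $e_n=0$. For small $\varepsilon$, \eqref{e:plane} gives $\varepsilon'>0$ such that $|x_{n+1}|^2\geq(1+\varepsilon'\lambda_n\delta_n\min\{1,\delta_n\})|x_n|^2$. Nonzero orbits are thus unbounded when \eqref{e:cond} fails.
\end{remark}

We now determine the rate at the critical value.

\begin{theorem}\label{t:3}
Let $\rho>0$, let $T$ be of type $(\rho,c)$, let $z\in\Fix T$, and let $\|x_0-z\|\leq1$. Run \eqref{e:km} with $\lambda_n\equiv\rho$. Then:
\begin{enumerate}
\item $\|Tx_n-x_n\|=o(n^{-1/4})$.
\item $\|Tx_n-x_n\|\leq(1+o(1))(2\ee\rho cn)^{-1/4}$, where $o(1)$ depends only on $n$, $\rho$, and $c$.
\item For the constants \eqref{e:const}, the supremum of $\|Tx_n-x_n\|$ over all compositions and all such $x_0$ is asymptotic to $(2\ee\rho cn)^{-1/4}$.
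\end{enumerate}
\end{theorem}

\begin{proof}
Set $r_k=x_k-Tx_k$, $a_k=\|x_k-z\|^2$, and $b_k=\|r_k\|^2$. Both $(a_k)$ and $(b_k)$ are nonincreasing, because $\Id+\rho(T-\Id)$ is nonexpansive.

(i): The sequence $(b_k^2)$ is nonincreasing and, by Theorem~\ref{t:2}(i), summable.

(ii): We may assume that $b_n\geq n^{-2/3}$. For $k\leq n$, set $s_k=b_k/a_k$ and $s_k'=\|r_{k+1}-r_k\|^2/(\rho^2b_k)$. Applying \eqref{e:step} to the pairs $(x_k,z)$ and $(x_{k+1},x_k)$ gives
\begin{equation}\label{e:ab}
a_{k+1}\leq a_k\ee^{-\rho cf(s_k)}\quad\text{and}\quad b_{k+1}\leq b_k\ee^{-\rho cf(s_k')}.
\end{equation}
To compare the two exponents, note that, for $k<n$,
\begin{align*}
a_k-a_{k+1}\geq a_k-2a_{k+1}+a_{k+2}
&=\rho^2(b_k+b_{k+1})-2\rho\scal{x_{k+1}-z}{r_{k+1}-r_k}\\
&\geq2\rho^2\sqrt{b_kb_{k+1}}\,\Big(1-\sqrt{s_k'/s_{k+1}}\Big).
\end{align*}
Thus $s_k'\geq(1-\epsilon_k)_+^2s_{k+1}$, where $\epsilon_k=(a_k-a_{k+1})/(2\rho^2b_n)$. Let $s=s_j$ be the least of $s_0,\ldots,s_n$. Since $f$ is increasing and $f(ts)\geq t^2f(s)$ for $t\in[0,1]$, we get $f(s_k')\geq(1-4\epsilon_k)f(s)$. Moreover $4\sum_{k<n}\epsilon_k\leq2n^{2/3}/\rho^2$. We use the first inequality of \eqref{e:ab} for $k<j$, the identity $b_j=sa_j$, and the second inequality for $j\leq k<n$. This yields
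\[
b_n\leq s\,\ee^{-\rho cNf(s)},\quad\text{where}\quad N=n-2n^{2/3}/\rho^2.
\]
Fix $\varepsilon>0$ and let $n$ be large. For $s\in[\varepsilon,\bar s]$ the right-hand side is exponentially small, uniformly in $s$. For $s\leq\varepsilon$ it is at most $\sqrt{(1+2\varepsilon)/(2\ee\rho cN)}$, since $\max_{s\geq0}s\ee^{-Ks^2}=(2\ee K)^{-1/2}$. The claim follows.

(iii): In Example~\ref{ex:1} with $x_0=1$, $b_n=|d|^2(1-\rho\Delta)^n$. Choose $\vartheta\to0$ with $|d|^4=1/(2\rho cn)$, and use \eqref{e:plane} and (ii).
\end{proof}

\begin{remark}
For a constant relaxation below $\rho$ the residual is $o(n^{-1/2})$ \cite{DY}, so the exponent is halved at the endpoint. Plane rotations are also extremal for the proximal point algorithm \cite{GY}.
\end{remark}

\section{Beyond the critical value}\label{s:5}

Condition \eqref{e:cond} remains necessary for a single operator, but linear examples do not reveal this.

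\begin{theorem}\label{t:4}
Fix $\alpha_1,\ldots,\alpha_m$, let $(\delta_n)_{n\in\NN}$ be a nonincreasing sequence in $[0,+\infty[$, and set $\lambda_n=\rho(1+\delta_n)$ in \eqref{e:km}. Then:
\begin{enumerate}
\item All orbits converge weakly, for every $\HH$ and every composition with a fixed point, if and only if $\sum_n\delta_n^2<+\infty$.
\item All orbits converge strongly, for every $\HH$ and every composition with linear factors, if and only if $\sup_n\sqrt n\,\delta_n<+\infty$.
\end{enumerate}
In each case, if the condition fails, some orbit is unbounded.
\end{theorem}

\begin{proof}
(ii): Suppose that $\delta_n=O(n^{-1/2})$. Complexify $\HH$ and the factors, and set $D=\Id-T$ and $\Pi_n(z)=\prod_{k<n}(1-\lambda_kz)$. By Theorem~\ref{t:1} and Cauchy--Schwarz, every $z$ in the numerical range of $D$ satisfies $2\re z\geq\rho|z|^2+c|z|^4$. Hence, for some constant $C$,
\[
|\Pi_n(z)|^2\leq\exp\big(C\sqrt n\,|z|^2-cn|z|^4\big).
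\]
Lemma~\ref{l:cp} gives $\sup_n\|\Pi_n(D)\|<+\infty$ and $\|\Pi_n(D)D\|\to0$. As $T$ is linear and nonexpansive, $\HH=\ker D\oplus\overline{\operatorname{ran}}\,D$. Thus $x_n=\Pi_n(D)x_0$ converges strongly.

Conversely, let $T_j$ be multiplication by the function $Z_j$ of Example~\ref{ex:1} on $L^2(\RR;\CC)$. Evaluating \eqref{e:plane} at $\vartheta=n^{-1/4}$, we find $C_1>0$ and $C_2>0$ such that $\|\Pi_n(D)\|^2\geq(1+(C_1\sqrt n\,\delta_n-C_2)/n)^n$ for large $n$. If $(\sqrt n\,\delta_n)$ is unbounded, the uniform boundedness principle supplies an unbounded orbit.

(i): Sufficiency is Theorem~\ref{t:2}(iv). Suppose that $\sum_n\delta_n^2=+\infty$. By (ii), we may assume that $0<\delta_n\leq C_0/\sqrt{n+1}$. We work in $\HH=L^2(\RR;\CC)$ with $\scal{x}{y}=\re\int x\bar y$. The orbit will consist of Gaussian wave packets, which a nonlinear correction keeps at the frequencies of order $\sqrt{\delta_n}$ amplified in \eqref{e:plane}.

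\emph{Step 1: reduction to an interpolation problem.}
In Example~\ref{ex:1}, set $Q=\ee^{\ii(1+\kappa_1)\vartheta}$, $W=Z_m\cdots Z_2Q$, and $R=1+\rho(Z-1)$. Both $W$ and $R$ equal $1+\ii(1+\kappa)\vartheta+O(\vartheta^2)$. Near $0$, the odd analytic function $\omega=\arg R$ is a coordinate, and $|R|^2=1-\rho\Delta$ is even. We regard all these quantities as functions of $\omega\in[-\omega_0,\omega_0]$ and extend $Z_j$, $Q$, $Z$, $W$, and $R$ by $1$ outside this interval. Set $\varepsilon=1/(4\lambda_0)$, and take $\omega_0$ so small that $|Z-1|\leq\varepsilon$ and $|W|\geq1/2$. Then, for some $K>0$ and uniformly on $\RR$,
\begin{equation}\label{e:symb}
\ee^{-\ii\omega}R=1-K\omega^4+O(\omega^6)\quad\text{and}\quad\ee^{\ii\omega}/W=1+O(\omega^2).
\end{equation}
Given a nonexpansive $N\colon\HH\to\HH$ with $N0=0$, set
\[
T_1=(1-\alpha_1)\Id+\alpha_1Q\big((1-\varepsilon)\Id+\varepsilon N\big)\quad\text{and}\quad T_j=Z_j\quad(j\geq2).
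\]
The composition $T=Z+\varepsilon\alpha_1W(N-\Id)$ fixes $0$, and $T-\Id$ is $3\varepsilon$-Lipschitz. Each map $\Id+\lambda_n(T-\Id)$ is therefore bijective, so it suffices to produce an unbounded orbit starting at some index $n_0$.

Given $(x_n)_{n\geq n_0}$, set
\[
p_n=W^{-1}\big(x_{n+1}-((1+\delta_n)R-\delta_n)x_n\big)\quad\text{and}\quad\Lambda=1/(\varepsilon\alpha_1).
\]
The sequence is an orbit if $Nx_n=x_n+\Lambda p_n/\lambda_n$ for all $n\geq n_0$. Suppose that
\begin{equation}\label{e:goal}
(\forall n\geq n_0)\big(\forall y\in\{0\}\cup\{x_k\}_{k\neq n}\big)\quad
\scal{x_n-y}{p_n}\leq-\Lambda\|p_n\|^2.
\end{equation}
Expanding squares and using $\|a-b\|^2\leq2\|a\|^2+2\|b\|^2$ and $\lambda_n\geq1$, we see that these values of $N$, together with $N0=0$, define a nonexpansive map. Lemma~\ref{l:kv} extends it to $\HH$. It remains to find an unbounded sequence satisfying \eqref{e:goal}.

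\emph{Step 2: the sequence.}
Fix $\nu>0$ with $\nu\leq1/(36+96K)$ and $\nu^2C_0^2\leq1/8$. The index $n_0\geq1$ will be large. Below, constants may depend on $\nu$, but not on $n_0$, $n$, or $k$. Set
\[
x_n=h_n\ee^{\ii\xi_n\omega}G_n,\qquad G_n(\omega)=(2\pi\sigma_n^2)^{-1/4}\ee^{-\omega^2/(4\sigma_n^2)},
\]
so that $\|x_n\|=h_n$. Start from $h_{n_0}=1$, $\xi_{n_0}=0$, and $\sigma_{n_0}=\sqrt{\nu\delta_{n_0}}$. Set $\zeta_n=\delta_n(1-\sigma_n^2/2)\in[0,1]$ and $\xi_{n+1}=\xi_n+1+\zeta_n$, and
\[
\begin{array}{lll}
h_{n+1}=h_n(1+\sigma_n^4),&\sigma_{n+1}=\sigma_n,&\text{if }\sigma_n^2\leq\nu\delta_n\text{ (growth step)},\\[1mm]
h_{n+1}=h_n(1-\sigma_n^3),&\sigma_{n+1}=\sigma_n(1+4\sigma_n^{5/2})^{-1/2},&\text{otherwise (tuning step)}.
\end{array}
\]
All the $\sigma_n$ are at most $\sigma_{n_0}$, which is as small as we wish. By induction, and because $(\delta_n)$ is nonincreasing,
\begin{equation}\label{e:sig}
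\sigma_n^2\geq\nu\delta_n/2\quad\text{and}\quad0\leq\sigma_{n+1}^{-2}-\sigma_n^{-2}\leq1.
\end{equation}
At a tuning step, $\sigma_n^3\leq2(\sigma_n^{1/2}-\sigma_{n+1}^{1/2})$. The sum of $\sigma_n^3$ over these steps is thus at most $1/2$. On the other hand, $\sum_n\sigma_n^4=+\infty$ by \eqref{e:sig}. It follows that
\begin{equation}\label{e:h}
h_n\to+\infty,\qquad h_n\geq h_k/2\quad(k\leq n),\qquad h_n\geq1/2.
\end{equation}
At a growth step, $\sigma_n^4\leq1/(8(n+1))$. Hence $h_{n+1}\leq(n+1)^{1/8}$, and $h_{n+1}^2\sigma_{n+1}\leq1$ after such a step. Tuning steps decrease $h_n^2\sigma_n$, so
\begin{equation}\label{e:cap}
h_n\leq\sigma_n^{-1/2}\quad\text{and}\quad\|x_n\|_{L^1}\leq C\quad\text{for all }n\geq n_0.
\end{equation}

\emph{Step 3: the corrections.}
Fix $n$, drop the index from $\sigma_n$, $\delta_n$, and $\zeta_n$, and set $\chi=\omega/\sigma$. Under the probability measure $G_n^2\,d\omega$, with expectation $\EE$, $\chi$ is a standard normal variable. We write $\OO(t)$ for a function of modulus at most $Ct(1+|\chi|)^C$. Set $\Gamma=h_{n+1}G_{n+1}/(h_nG_n)$. Since $\delta\leq2\sigma^2/\nu$, \eqref{e:symb} and Taylor's formula give
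\begin{align*}
\ee^{-\ii\omega}W\frac{p_n}{x_n}
&=\Gamma\ee^{\ii\zeta\omega}-(1+\delta)\ee^{-\ii\omega}R+\delta\ee^{-\ii\omega}\\
&=(\Gamma-1)\ee^{\ii\zeta\omega}-\frac{\delta\sigma^2}{2}\chi^2+K\sigma^4\chi^4+\frac{\ii\delta\sigma^3}{6}(\chi^3-3\chi)+\OO(\sigma^6).
\end{align*}
At a growth step, $\Gamma-1=\sigma^4$. At a tuning step, $\Gamma-1=-\sigma^{5/2}(\chi^2-1+\sigma^{1/2})+\OO(\sigma^5)$. Using \eqref{e:symb} once more, we obtain
\begin{equation}\label{e:pn}
p_n=-a\big(P(\chi)+\OO(\sigma^{3/2})\big)x_n,
\end{equation}
where, with $M=\delta/(2\sigma^2)\leq1/\nu$,
\[
\begin{array}{lll}
a=\sigma^4,&P=M\chi^2-1-K\chi^4-\frac{\ii M\sigma}{3}(\chi^3-3\chi)&\text{at a growth step},\\[1mm]
a=\sigma^{5/2},&P=\chi^2-1+\sigma^{1/2}&\text{at a tuning step}.
\end{array}
\]
In both cases the coefficients of $P$ are bounded, and we claim that
\begin{equation}\label{e:psi}
\Psi(s):=\re\EE\big[\overline{P(\chi)}(1-\ee^{\ii s\chi})\big]\geq
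\begin{cases}s^2/2,&\text{if }|s|\leq1;\\ \sigma^{1/2}/3,&\text{if }|s|\geq1.\end{cases}
\end{equation}
At a tuning step this is clear from $\Psi(s)=s^2\ee^{-s^2/2}+\sigma^{1/2}(1-\ee^{-s^2/2})$. At a growth step, set $\mu=\min\{s^2,1\}$. Then
\begin{gather*}
\EE[\chi^2(1-\cos s\chi)]=1-(1-s^2)\ee^{-s^2/2}\geq\mu/3,\qquad
\EE[(1+K\chi^4)(1-\cos s\chi)]\leq(2+8K)\mu,\\
\big|\EE[(\chi^3-3\chi)(1-\ee^{\ii s\chi})]\big|=|s|^3\ee^{-s^2/2}\leq2\mu.
\end{gather*}
Since $M\geq1/(2\nu)$ and $\sigma\leq1/6$, we get $\Psi(s)\geq(M/6-2-8K)\mu\geq\mu$, which proves \eqref{e:psi}. Letting $s\to+\infty$ also gives $\re\EE P(\chi)\geq\sigma^{1/2}/3$.

\emph{Step 4: proof of \eqref{e:goal}.}
Set $J(y)=-\scal{x_n-y}{p_n}/(ah_n^2)$. By \eqref{e:pn}, $\|p_n\|^2\leq Cah_n^2\sigma^{5/2}$. For large $n_0$ it therefore suffices to show that $J(y)\geq\sigma^2/4$. This holds for $y=0$, since
\begin{equation}\label{e:J0}
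J(0)\geq\sigma^{1/2}/3-C\sigma^{3/2}.
\end{equation}

Suppose that $1\leq|k-n|\leq\sigma^{-7/4}$ and set $s=\sigma(\xi_k-\xi_n)$, so that $\sigma|k-n|\leq|s|\leq2\sigma^{-3/4}$. For $j$ between $k$ and $n$ we have $\sigma_j\leq2\sigma$ and $h_j\leq2h_n$, by \eqref{e:sig}, \eqref{e:h}, and the recursion. The formulas for $\Gamma$ then give $\|h_{j+1}G_{j+1}-h_jG_j\|\leq Ch_n\sigma^{5/2}$. Hence $\|x_k-\ee^{\ii s\chi}x_n\|\leq Ch_n|s|\sigma^{3/2}$. Also $\|x_n-\ee^{\ii s\chi}x_n\|\leq h_n|s|$. Thus \eqref{e:pn} yields
\[
J(x_k)\geq\Psi(s)-C|s|\sigma^{3/2}.
\]
By \eqref{e:psi}, this is at least $s^2(1/2-C\sigma^{1/2})$ if $\sigma\leq|s|\leq1$, and at least $\sigma^{1/2}/3-2C\sigma^{3/4}$ if $|s|\geq1$. Both bounds exceed $\sigma^2/4$.

Suppose finally that $|k-n|>\sigma^{-7/4}$. We estimate $J(x_k)-J(0)=\scal{x_k}{p_n}/(ah_n^2)$. The remainder in \eqref{e:pn} satisfies $\|\OO(\sigma^{3/2})x_n\|_{L^\infty}\leq Ch_n\sigma$, so it contributes at most $C\sigma$ by \eqref{e:h} and \eqref{e:cap}. For the main term, set $L=(\sigma^{-2}+\sigma_k^{-2})^{1/2}$. Then
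\[
P(\chi)G_nG_k=(2\pi\sigma\sigma_k)^{-1/2}P(\omega/\sigma)\ee^{-L^2\omega^2/4}.
\]
Since $L\sigma\geq1$, the second derivative of this function has $L^1$ norm at most $CL(\sigma\sigma_k)^{-1/2}$. Moreover $h_k\sigma_k^{-1/2}\leq L$ by \eqref{e:cap}, and $L^2\leq2\sigma^{-2}+|k-n|$ by \eqref{e:sig}. As $|\xi_k-\xi_n|\geq|k-n|$, two integrations by parts give
\[
\frac{|\scal{x_k}{P(\chi)x_n}|}{h_n^2}\leq\frac{CL^2}{\sigma^{1/2}(k-n)^2}\leq C'\sigma.
\]
With \eqref{e:J0}, we obtain $J(x_k)\geq\sigma^{1/2}/3-C''\sigma\geq\sigma^2/4$. Thus \eqref{e:goal} holds, and $\|x_n\|\to+\infty$ by \eqref{e:h}.
\end{proof}

\begin{remark}
For two firmly nonexpansive operators, the choice $\lambda_n=3/2+1/\sqrt{n+1}$ gives convergence on every linear problem and divergence on a nonlinear one. Our counterexample is infinite-dimensional. The idea of studying products of operators through the numerical range as a spectral set is borrowed from the theory of alternating projections; see \cite{BS}.
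\end{remark}

\section{Applications to the forward-backward algorithm}\label{s:6}

In this section $\beta>0$, $A\colon\HH\to2^{\HH}$ is maximally monotone, $J_A=(\Id+A)^{-1}$, and $B\colon\HH\to\HH$ is $\beta$-cocoercive, that is, $\scal{x-y}{Bx-By}\geq\beta\|Bx-By\|^2$ for all $x$ and $y$. The forward step need not be nonexpansive when $\gamma>2\beta$, so we replace Theorem~\ref{t:1} by a direct computation.

\begin{proposition}\label{p:1}
Let $\alpha>0$, let $U\in\mathcal P_\alpha(\HH)$, let $g\in\left]0,2\right]\smallsetminus\{1\}$, and let $0<\gamma\leq2\beta g/\|U\|$. Then $T=J_{\gamma UA}(\Id-\gamma UB)$ is of type $\big(2-g,\,g(1-g)^2/4\big)$ on $(\HH,U^{-1})$.
\end{proposition}

\begin{proof}
We work in $(\HH,U^{-1})$, where $\gamma UA$ is maximally monotone \cite[Lemma~3.7]{CV14}. There $\gamma UB$ is $1/(2g)$-cocoercive, because $U\preccurlyeq\|U\|\Id$. Take $u$ and $d$ as in Theorem~\ref{t:1}, define $q$ by $\gamma U(Bx-By)=g(d+q)$, and set $w=u-d-q$. Cocoercivity and monotonicity give, respectively,
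\[
s_1:=\|u\|^2-\|w\|^2\geq0\quad\text{and}\quad s_2:=2\scal{u-d}{(1-g)d-gq}\geq0.
\]
Expanding, we find
\begin{align}
\Delta:=2\scal{u}{d}-(2-g)\|d\|^2&=gs_1+s_2+g\|q\|^2,\label{e:fbid}\\
(1-g)\|d\|^2&=(1-g)s_1-s_2-(1+g)\|q\|^2-2\scal{w}{q}.\notag
\end{align}
Hence $t=\sqrt{\Delta/g}$ satisfies $|1-g|\,\|d\|^2\leq(1+g)t^2+2\|u\|t$. Since $|1-g^2|\leq3$,
\[
t^2\geq\frac{(1-g)^2\|d\|^4}{\big(\|u\|+\sqrt{\|u\|^2+3\|d\|^2}\big)^2}
\geq\frac{(1-g)^2\|d\|^4}{4(\|u\|^2+2\|d\|^2)}.\qedhere
\]
\end{proof}

\begin{proposition}\label{p:2}
Let $(U_n)_{n\in\NN}$ be admissible, let $\varepsilon>0$, let $x_0\in\HH$, and let $(a_n)_{n\in\NN}$ and $(b_n)_{n\in\NN}$ be absolutely summable in $\HH$. For every $n\in\NN$, let $g_n\in[\varepsilon,2]$ satisfy $|g_n-1|\geq\varepsilon$, let $\gamma_n\in[\varepsilon,2\beta g_n/\|U_n\|]$, let $\lambda_n\geq\varepsilon$, and set
\[
x_{n+1}=x_n+\lambda_n\Big(J_{\gamma_nU_nA}\big(x_n-\gamma_nU_n(Bx_n+b_n)\big)+a_n-x_n\Big).
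\]
Suppose that $\zer(A+B)\neq\varnothing$ and $\sum_n(\lambda_n+g_n-2)_+^2<+\infty$. Then $(x_n)_{n\in\NN}$ converges weakly to some $x\in\zer(A+B)$, and $Bx_n\to Bx$.
\end{proposition}

\begin{proof}
The operator $F_n=J_{\gamma_nU_nA}(\Id-\gamma_nU_nB)$ is of type $(2-g_n,\varepsilon^3/4)$ on $(\HH,U_n^{-1})$, and $\Fix F_n=\zer(A+B)$. The sequence $(\lambda_n)$ is bounded and the resolvent is nonexpansive for $\|\cdot\|_n$. Theorem~\ref{t:2} thus applies, with $\|e_n\|\leq C(\|a_n\|+\|b_n\|)$. Set $y_n=F_nx_n$. Then $y_n-x_n\to0$ and
\[
(A+B)y_n\ni w_n:=\gamma_n^{-1}U_n^{-1}(x_n-y_n)+By_n-Bx_n\to0.
\]
Since $A+B$ is maximally monotone, weak sequential cluster points of $(x_n)$ are zeros of $A+B$. Theorem~\ref{t:2}(ii) provides the limit $x$. Finally, $\beta\|By_n-Bx\|^2\leq\scal{y_n-x}{w_n}\to0$ and $By_n-Bx_n\to0$.
\end{proof}

For constant parameters the result is exact.

\begin{corollary}\label{c:1}
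Let $\gamma>0$, and consider \eqref{e:km} with $T=J_{\gamma A}(\Id-\gamma B)$, for all $\HH$, $A$, $B$, and $x_0$ such that $\zer(A+B)\neq\varnothing$. Then:
\begin{enumerate}
\item For $\lambda_n\equiv\lambda>0$, all orbits converge weakly to zeros of $A+B$ if and only if
\[
\lambda\leq2-\frac{\gamma}{2\beta}\quad\text{and}\quad(\gamma,\lambda)\neq(2\beta,1).
\]
\item If $0<\lambda=2-\gamma/(2\beta)\neq1$, the supremum of $\|Tx_n-x_n\|$ subject to $d_{\zer(A+B)}(x_0)\leq1$ is asymptotic to
\[
\Big(\frac{2}{\ee\,\lambda(2-\lambda)(\lambda-1)^2\,n}\Big)^{1/4}.
\]
\item If $\gamma=4\beta$, $\lambda_n>0$, $\sum_n\lambda_n=+\infty$, and $\sum_n\lambda_n^3<+\infty$, all orbits converge weakly to zeros of $A+B$.
\end{enumerate}
\end{corollary}

\begin{proof}
Set $g=\gamma/(2\beta)$, $\rho=2-g$, and $c=g(1-g)^2/4$. For small $\vartheta$, let $A$ and $B$ act on $\CC$ as multiplication by $-\ii\gamma^{-1}\tan((1-g)\vartheta)$ and $(1-\ee^{\ii\vartheta})/(2\beta)$. Then $T$ is multiplication by
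\[
Z=\cos((1-g)\vartheta)\,\ee^{\ii(1-g)\vartheta}\big(1-g+g\ee^{\ii\vartheta}\big)
=\ee^{\ii\vartheta}\big(1-(1-g)\vartheta^2/2+O(\vartheta^3)\big).
\]
Identity \eqref{e:fbid} is valid for every $g>0$. With $u=1$, we have $s_1=s_2=0$ and $q=Z-\ee^{\ii\vartheta}$. Hence $|d|\sim|\vartheta|$ and $\Delta=c\vartheta^4+O(\vartheta^5)$, and the identity in \eqref{e:plane} holds.

(i): If $\lambda>\rho$, this example has $|1-\lambda d|>1$ for small $\vartheta\neq0$. If $(\gamma,\lambda)=(2\beta,1)$, the choice $A=0$ and $B=\Id/\beta$ gives $x_{n+1}=-x_n$. In the remaining cases apply Proposition~\ref{p:2}, with $g_n\equiv g$ if $g\neq1$ and $g_n\equiv2-\lambda$ if $g=1$.

(ii): Proposition~\ref{p:1} and Theorem~\ref{t:3}(ii) give the upper bound. The example gives the lower bound, as in the proof of Theorem~\ref{t:3}(iii).

(iii): Here $T$ is of type $(0,1/2)$, and Theorem~\ref{t:2}(iv) applies.
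\end{proof}

\begin{remark}
Proposition~\ref{p:2} contains the weak convergence statements for the forward-backward algorithm in \cite{CV14,CY,Gl}. Convergence in the open region $\lambda<2-\gamma/(2\beta)$, including step sizes between $2\beta$ and $4\beta$, is known \cite{BDP,Gi,Gl}. The contribution of Corollary~\ref{c:1} is the boundary, on which the classical point $(2\beta,1)$ is the only failure. This cannot be inferred from the averagedness constant. The Davis--Yin operator has the same constant $2\beta/(4\beta-\gamma)$, yet the planar examples of \cite[Section~4]{HRY} show that its critical relaxation can be any rotation.
\end{remark}

\begin{thebibliography}{99}
\bibitem{BS} C. Badea and D. Seifert, Ritt operators and convergence in the method of alternating projections, \emph{J. Approx. Theory} 205 (2016), 133--148.
\bibitem{BDP} S. Bartz, M. N. Dao, and H. M. Phan, Conical averagedness and convergence analysis of fixed point algorithms, \emph{J. Global Optim.} 82 (2022), 351--373.
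\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.
\bibitem{CV13} P. L. Combettes and B. C. V\~u, Variable metric quasi-Fej\'er monotonicity, \emph{Nonlinear Anal.} 78 (2013), 17--31.
\bibitem{CV14} P. L. Combettes and B. C. V\~u, Variable metric forward-backward splitting with applications to monotone inclusions in duality, \emph{Optimization} 63 (2014), 1289--1318.
\bibitem{CY} P. L. Combettes and I. Yamada, Compositions and convex combinations of averaged nonexpansive operators, \emph{J. Math. Anal. Appl.} 425 (2015), 55--70.
\bibitem{CP} M. Crouzeix and C. Palencia, The numerical range is a $(1+\sqrt2)$-spectral set, \emph{SIAM J. Matrix Anal. Appl.} 38 (2017), 649--655.
\bibitem{DY} D. Davis and W. Yin, Convergence rate analysis of several splitting schemes, arXiv:1406.4834.
\bibitem{Gi} P. Giselsson, Nonlinear forward-backward splitting with projection correction, \emph{SIAM J. Optim.} 31 (2021), 2199--2226.
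\bibitem{Gl} L. E. Glaudin, Variable metric algorithms driven by averaged operators, arXiv:1807.04027.
\bibitem{GY} G. Gu and J. Yang, Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems, \emph{SIAM J. Optim.} 30 (2020), 1905--1921.
\bibitem{HRY} X. Huang, E. K. Ryu, and W. Yin, Tight coefficients of averaged operators via scaled relative graph, arXiv:1912.01593.
\bibitem{OY} N. Ogura and I. Yamada, Non-strictly convex minimization over the fixed point set of an asymptotically shrinking nonexpansive mapping, \emph{Numer. Funct. Anal. Optim.} 23 (2002), 113--137.
\bibitem{Va} F. A. Valentine, A Lipschitz condition preserving extension for a vector function, \emph{Amer. J. Math.} 67 (1945), 83--93.
\end{thebibliography}

\end{document}
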